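\documentclass[preprint,3p,authoryear,a4paper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{Optimal periodic dividend strategies with fixed transaction costs at arbitrary renewal times, for spectrally negative L\'evy processes with log-convex tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Avanzi, Lau and Wong (2021) proved that a periodic $(b_u,b_l)$ strategy maximises dividends until ruin, net of fixed transaction costs, for a spectrally negative L\'evy surplus. They assumed Poissonian decision times and a completely monotone L\'evy density.

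We prove optimality for \emph{every} independent renewal process of decision times and every fixed cost $\kappa\ge0$. The only condition on the L\'evy measure is that the discount rate plus the tail of the downward jumps is log-convex. The upper barrier solves a monotone scalar equation. When decision times are Poissonian, the result also allows arbitrary upward jumps, provided that the large ones are integrable.
\end{abstract}

\begin{keyword}
Periodic dividends \sep Renewal decision times \sep Fixed transaction costs \sep L\'evy processes \sep Log-convexity
\end{keyword}

\end{frontmatter}

\section{Introduction}

De Finetti (1957) proposed to assess a risky business by the largest expected present value of the dividends it can pay before ruin. A central question is when this value is attained by a simple rule. Some condition on the claims is needed, since Azcue and Muler (2005) gave a Cram\'er--Lundberg model in which no barrier strategy is optimal. For spectrally negative L\'evy processes and dividends payable at any time, the sufficient condition was weakened in stages: a completely monotone L\'evy density (Loeffen, 2008), a log-convex density (Kyprianou, Rivero and Song, 2010; Loeffen, 2009, with fixed costs), and a log-convex tail (Loeffen and Renaud, 2010). Some processes with two-sided jumps were considered by Yin, Yuen and Shen (2015).

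In practice, dividends are decided at discrete dates, and this leads to \emph{periodic} strategies. Most optimality results take these dates to be Poissonian. For a spectrally negative process with a completely monotone L\'evy density, Noba, P\'erez, Yamazaki and Yano (2018) showed that a periodic barrier strategy is optimal. The closest work to ours is Avanzi, Lau and Wong (2021). They added a fixed cost to that model and proved the optimality of a periodic $(b_u,b_l)$ strategy, which brings the surplus down to $b_l$ whenever it is at least $b_u$ at a decision time. The spectrally positive case is in Avanzi, Lau and Wong (2020). Later work with fixed costs adds capital injections (Moreno-Franco and P\'erez, 2024) or reinsurance of a diffusion (Kelbert, Mingachev and Moreno-Franco, 2026), again at Poissonian times.

Less is known for other decision times. Albrecher, B\"auerle and Thonhauser (2011) studied a L\'evy surplus observed at renewal times and obtained band strategies in general. Avanzi, Tu and Wong (2018) proved that a periodic barrier is optimal for Brownian motion with Erlang(2) waiting times and no fixed cost. Keppo, Reppen and Soner (2021) characterised the value for deterministic dates as a fixed point. Erlang($n$) waiting times with fixed costs appear among the open questions of Avanzi, Lau and Wong (2020). Noba (2026) allows arbitrary renewal times, but with forced capital injections and no fixed cost, so that the value function is concave. Concavity is not available in the problem stopped at ruin.

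In this paper we assume that the discount rate plus the tail of the downward jumps is log-convex. We prove in Theorem \ref{main} that a periodic $(b_u,b_l)$ strategy is optimal, for every fixed cost $\kappa\ge0$, in each of two cases:
\begin{enumerate}
\item the surplus is spectrally negative, and the waiting time between decisions has \emph{any} law on $(0,\infty)$;
\item the decision times are Poissonian, and the upward jumps are arbitrary, subject to integrability of the large ones.
\end{enumerate}
The first case is our main contribution. It needs no density, moment or ageing property of the waiting time. To our knowledge it is new even for $\kappa=0$ and a completely monotone L\'evy density.

The scale function formulas of the Poissonian theory are not available here. We approximate the surplus on a lattice, multiply the one-period operator by a parameter $\beta$, and attach to each level the value of $\beta$ at which smooth fit holds there. The key step, Lemma \ref{keyR}, compares neighbouring levels. It works for every waiting time because the one-period operator always commutes with the generator of the killed surplus. Our candidate for the problem with costs is the cost-free value of the barrier strategy at $b_u$. This idea is taken from Avanzi, Lau and Wong (2020, 2021), who found the corresponding identity in the Poissonian case.

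Sections \ref{S.model} and \ref{S.ass} give the model and the assumptions, and Sections \ref{S.prelim} and \ref{S.ver} the basic tools. Barrier strategies are compared in Section \ref{S.comp}. The candidate is chosen and verified in Sections \ref{S.choice}--\ref{S.opt}. Section \ref{S.conv} treats vanishing costs, and Sections \ref{S.ill} and \ref{S.concl} contain examples and closing comments.

\section{The model}\label{S.model}

Let $Y$ be a L\'evy process started at $0$, whose paths are not monotone, with
\[
\log\E[e^{i\theta Y(1)}]=ic\theta-\frac{\sigma^2\theta^2}{2}+\int\big(e^{i\theta s}-1-i\theta s1_{\{|s|<1\}}\big)\Upsilon(ds),
\qquad \int_{[1,\infty)}s\,\Upsilon(ds)<\infty .
\]
Write $I(t)=\inf_{s\le t}Y(s)$. The uncontrolled surplus is $X=x+Y$, where $x\ge0$.

The decision times $T_1<T_2<\cdots$ are the partial sums of independent copies of a random variable $T$ with values in $(0,\infty)$. They are independent of $Y$, so $Y$ is almost surely continuous at each of them.

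A strategy $\pi$ is a sequence of payments $\xi_i\ge0$, where $\xi_i$ is measurable with respect to $T_1,\dots,T_i$ and $Y(\cdot\wedge T_i)$. The controlled surplus and its ruin time are
\[
X^\pi(t)=X(t)-\sum_{T_i\le t}\xi_i,\qquad \tau^\pi=\inf\{t\ge0:X^\pi(t)<0\}.
\]
Solvency is thus monitored continuously. The strategy is admissible if $\xi_i\le X^\pi(T_i-)$ on $\{T_i\le\tau^\pi\}$ and $\xi_i=0$ otherwise.

Fix a discount rate $\delta>0$ and a cost $\kappa\ge0$. A payment $\xi$ yields $r(\xi)=(\xi-\kappa)1_{\{\xi>0\}}$, and we set
\[
V_\kappa(x;\pi)=\E\Big[\sum_{i\ge1}e^{-\delta T_i}r(\xi_i)1_{\{T_i\le\tau^\pi\}}\Big],\qquad
v_\kappa(x)=\sup_{\pi\text{ admissible}}V_\kappa(x;\pi).
\]
A strategy is optimal if it attains $v_\kappa(x)$ for all $x\ge0$.

\begin{definition}
For $0\le b_l\le b_u$, the periodic $(b_u,b_l)$ strategy $\pi_{b_u,b_l}$ pays
\[
\xi_i=\big(X^\pi(T_i-)-b_l\big)1_{\{X^\pi(T_i-)\ge b_u\}}
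\]
until ruin. The periodic barrier strategy at $b$ is $\pi_b=\pi_{b,b}$.
\end{definition}

\section{Assumptions for optimality}\label{S.ass}

The following is in force throughout.

\begin{assumption}\label{ass}
The function $k(x)=\delta+\Upsilon((-\infty,-x])$ is log-convex on $(0,\infty)$, and one of the following holds:
\begin{itemize}
\item[(R)] $\Upsilon((0,\infty))=0$, and the law of $T$ is arbitrary;
\item[(P)] $T$ is exponential with rate $\gamma>0$.
\end{itemize}
\end{assumption}

Sums and mixtures of log-convex functions are log-convex. Hence a completely monotone density has a log-convex tail, and a log-convex tail makes $k$ log-convex for every $\delta$. Neither implication can be reversed (see Section \ref{S.ill}). Since $k$ is continuous, $\Upsilon$ has no atoms in $(-\infty,0)$.

\section{Preliminary results}\label{S.prelim}

The one-period operator is
\[
Kf(x)=\E\big[e^{-\delta T}f(x+Y(T));\ x+I(T)\ge0\big].
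\]
By the L\'evy--It\^o decomposition,
\begin{equation}\label{LI}
Y(t)^+\le |M(t)|+|c|t+J(t),
\end{equation}
where $M$ is a centred square-integrable L\'evy process and $J(t)$ is the sum of the jumps of size at least $1$ up to time $t$. Hence
\[
\alpha:=\E[e^{-\delta T}]\in(0,1),\qquad m:=\E[e^{-\delta T}Y(T)^+]<\infty .
\]
We put $C=m/(1-\alpha)$.

\begin{lemma}\label{noatom}
For every $x>0$ we have $\PP(I(T)=-x)=0$.
\end{lemma}

\begin{proof}
Suppose first that $0$ is irregular for $(-\infty,0)$. Let $\zeta_0=0$ and $\zeta_{n+1}=\inf\{t>\zeta_n:Y(t)<Y(\zeta_n)\}$. These times form a possibly terminating renewal sequence with positive gaps. So $\zeta_n\to\infty$, and $I(T)=Y(\zeta_n)$ for some $n$. If $I(T)=-x$, the least such $n$ satisfies $n\ge1$ and $Y(\zeta_n-)\ge Y(\zeta_{n-1})>-x$. Thus a downward jump lands exactly at $-x$. This has probability zero by the compensation formula, because $\Upsilon$ has no negative atoms.

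Suppose next that $0$ is regular for $(-\infty,0)$. Let $\zeta$ be the increasing limit of the times $\inf\{t:Y(t)<-x+1/n\}$. On $\{I(T)=-x\}$ we have $\zeta\le T$, and $Y(\zeta)\le-x$ almost surely by quasi-left-continuity. By regularity, $Y$ goes below $-x$ immediately after $\zeta$. Hence $\zeta=T$ and $Y(T)=-x$ almost surely on this event.

Under (P), $\PP(\zeta=T)=0$ by independence. Under (R), regularity means that $Y$ has unbounded variation (Bertoin, 1996, Corollary VII.5). Then $Y(t)$ has no atoms for $t>0$ (Sato, 1999, Theorem 27.4), so $\PP(Y(T)=-x)=0$.
\end{proof}

Let $\mathcal E$ be the set of continuous, non-negative, non-decreasing functions $f$ on $[0,\infty)$ such that $f(x)-x$ is bounded. It is complete for the uniform distance $\|f_1-f_2\|$. For $b\ge0$, put
\[
R_bf(x)=f(x\wedge b)+(x-b)^+ .
\]

\begin{lemma}\label{Fb}
For each $b\ge0$, the map $R_bK$ is a contraction of $\mathcal E$ with ratio $\alpha$. Its fixed point $F_b$ is the only element of $\mathcal E$ with
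\begin{equation}\label{fix}
F_b=KF_b\ \text{ on }[0,b],\qquad F_b(x)=F_b(b)+x-b\ \text{ for }x\ge b .
\end{equation}
Moreover, $F_b(b)\le C$, and $b\mapsto F_b$ is continuous for the uniform distance.
\end{lemma}

\begin{proof}
If $f\in\mathcal E$, then $Kf$ is finite, non-negative and non-decreasing. By dominated convergence it is right-continuous and, in view of Lemma \ref{noatom}, left-continuous on $(0,\infty)$. So $R_bK$ maps $\mathcal E$ into itself. It is a contraction because $\|Kf_1-Kf_2\|\le\alpha\|f_1-f_2\|$ and $R_b$ does not increase distances.

From $F_b(b+y)\le F_b(b)+y^+$ we get $F_b(b)=KF_b(b)\le\alpha F_b(b)+m$. Finally,
\[
(1-\alpha)\|F_a-F_b\|\le\|R_aKF_b-R_bKF_b\|,
\]
which tends to $0$ as $a\to b$ because $KF_b$ is continuous.
\end{proof}

\section{Verification lemma}\label{S.ver}

\begin{lemma}\label{ver}
Let $F\in\mathcal E$, and let $d$ be a Borel function with $0\le d(x)\le x$ and
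\begin{equation}\label{ver1}
F(x)=r(d(x))+KF(x-d(x)),\qquad x\ge0 .
\end{equation}
Then the strategy that pays $\xi_i=d(X^\pi(T_i-))$ until ruin has value $KF$. It is optimal if, in addition,
\begin{equation}\label{ver2}
F(x)\ge r(\xi)+KF(x-\xi),\qquad 0\le\xi\le x .
\end{equation}
\end{lemma}

\begin{proof}
For an admissible $\pi$, put $D_i=e^{-\delta T_i}1_{\{T_i\le\tau^\pi\}}$ and $a_i=\E[D_iF(X^\pi(T_i-))]$. We have
\[
\E[D_iX^\pi(T_i-)]\le\E\big[e^{-\delta T_i}(x+Y(T_i)^+)\big]\le x\alpha^i+i\alpha^{i-1}m .
\]
Hence $a_i\to0$ and $\sum_i\E[D_i|r(\xi_i)|]<\infty$.

Now $a_1=KF(x)$, and the Markov property at $T_i$ gives $a_{i+1}=\E[D_iKF(X^\pi(T_i))]$. For the strategy defined by $d$, (\ref{ver1}) gives $a_i-a_{i+1}=\E[D_ir(\xi_i)]$. For any admissible strategy, (\ref{ver2}) gives $a_i-a_{i+1}\ge\E[D_ir(\xi_i)]$. Summing over $i$ proves both claims.
\end{proof}

Taking $\kappa=0$ and $d(x)=(x-b)^+$ shows that
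\begin{equation}\label{Vb}
V_0(\cdot\,;\pi_b)=KF_b .
\end{equation}

\section{Comparison of periodic barrier strategies}\label{S.comp}

Write $f_1\preceq f_2$ if $f_2-f_1$ is non-negative and non-decreasing. The next result is the core of the paper.

\begin{proposition}\label{order}
There is $b^*\in[0,\infty)$ such that
\[
F_a\preceq F_b\quad\text{if }0\le a\le b\le b^*,\qquad\qquad F_b\preceq F_a\quad\text{if }b^*\le a\le b .
\]
\end{proposition}

This section proves the lattice version, Lemma \ref{latorder}. The passage to the limit is in Appendix A.

\subsection{The lattice model}\label{S.lat}

Let $N$ be a compound Poisson process on $\mathbb Z$, started at $0$, with running infimum $\underline N$. It jumps by $l\ne0$ at rate $q_l$, where $q_1,q_{-1}>0$ and $\mu:=\sum_{l>0}lq_l<\infty$. Put
\[
\ell(j)=\delta+\sum_{l>j}q_{-l},\qquad j\ge0 .
\]
We assume that $\ell$ is log-convex, that is, $\ell(j+1)/\ell(j)$ is non-decreasing. In this section, (R) means that $q_l=0$ for $l\ge2$, and intervals are sets of integers.

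We work with increments. To a bounded sequence $g$ on $[0,\infty)$ we associate $f(j)=g(0)+\dots+g(j)$, and we extend $f$ and $g$ by zero to the negative integers. The generator of $N$, discounted and killed below $0$, maps $f$ to $\sum_lq_l(f(j+l)-f(j))-\delta f(j)$, $j\ge0$. The increments of this function are
\begin{equation}\label{B}
\begin{aligned}
Bg(j)&=\sum_lq_l\big(g(j+l)-g(j)\big)-\delta g(j),\qquad j\ge1,\\
Bg(0)&=\sum_{l\ge1}q_l\big(g(1)+\dots+g(l)\big)-\ell(0)g(0).
\end{aligned}
\end{equation}
The matrix $B$ is a bounded operator on bounded sequences. Its off-diagonal entries are non-negative, and those next to the diagonal are positive. Hence all entries of $e^{tB}$ are positive for $t>0$.

Conditioning on the number of jumps shows that $e^{tB}g$ is the sequence of increments of
\[
j\mapsto e^{-\delta t}\,\E[f(j+N(t));\,j+\underline N(t)\ge0].
\]
For $g\equiv1$ this bounds the row sums of $e^{tB}$ by
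\[
e^{-\delta t}\big(1+\E[N(t)-\underline N(t)]\big)\le e^{-\delta t}(1+\mu t).
\]
Therefore $Q:=\E[e^{TB}]$ is a bounded operator with positive entries, and
\begin{equation}\label{comm}
QB=BQ,\qquad Qg-g=\int_0^\infty\PP(T>t)\,e^{tB}Bg\,dt .
\end{equation}
If $\widehat K$ is the one-period operator of $N$, then $Qg$ is the sequence of increments of $\widehat Kf$. Taking $f=1_{[j,\infty)}$ shows that the column sums of $Q$ are at most $\alpha$.

Let $Q_n$ be the block of $Q$ indexed by $[0,n]$, and let $\lambda_n$ be its spectral radius. Then $0<\lambda_0\le\lambda_1\le\dots\le\alpha<1$. For $0<\beta<1/\lambda_n$, the matrix $\mathrm{Id}-\beta Q_n$ has a non-negative inverse. This gives a minimum principle for bounded sequences $\varphi$:
\begin{equation}\label{mp}
\varphi\ge\beta Q\varphi\text{ on }[0,n]\ \text{ and }\ \varphi\ge0\text{ on }[n+1,\infty)\quad\Longrightarrow\quad\varphi\ge0 .
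\end{equation}
For such $\beta$, let $g_n^\beta$ be the unique sequence with
\[
g_n^\beta=\beta Qg_n^\beta\ \text{ on }[0,n],\qquad g_n^\beta=1\ \text{ on }[n+1,\infty).
\]
The partial sums $\widehat F_n$ of $g_n^1$ solve the lattice version of (\ref{fix}).

On $[0,n]$ we have $g_n^\beta=\sum_{i\ge0}\beta^{i+1}Q_n^iw$, where $w(j)=\sum_{l>n}Q(j,l)>0$. The vector $w$ dominates a positive multiple of the Perron eigenvector of $Q_n$. So $g_n^\beta$ is positive, and $g_n^\beta(n)$ increases strictly and continuously from $0$ to $\infty$ as $\beta$ runs through $(0,1/\lambda_n)$. For $n\ge1$ we can therefore define $\beta_n\in(0,1/\lambda_n)$ by the smooth fit condition
\[
g_n^{\beta_n}(n)=1 .
\]

\begin{lemma}\label{basic}
Let $n\ge1$ and $\beta>0$.
\begin{enumerate}
\item[(a)] Let $\beta<1/\lambda_n$. Then $g_n^\beta\ge g_{n-1}^\beta$ if $\beta\ge\beta_n$, and $g_n^\beta\le g_{n-1}^\beta$ if $\beta\le\beta_n$.
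\item[(b)] If $\max(\beta_1,\dots,\beta_n)\le\beta<1/\lambda_n$, then $g_n^\beta\ge1$ on $[1,\infty)$.
\item[(c)] If some positive sequence $g$ satisfies $g=1$ on $[n,\infty)$ and $\beta Qg\le g$ on $[0,n]$, then $\beta\le\beta_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The difference $\varphi=g_n^\beta-g_{n-1}^\beta$ satisfies $\varphi=\beta Q\varphi$ on $[0,n-1]$. It equals $g_n^\beta(n)-1$ at $n$ and vanishes beyond $n$. Applying (\ref{mp}) to $\varphi$ or $-\varphi$ gives (a). Iterating (a) gives $g_n^\beta\ge g_0^\beta$, and hence (b).

In (c), we have $\beta Q_ng<\beta Qg\le g$ on $[0,n]$, so $\beta\lambda_n<1$. Then (\ref{mp}) gives $g_n^\beta\le g$. In particular $g_n^\beta(n)\le1$, which means $\beta\le\beta_n$.
\end{proof}

Suppose that $n\ge1$, $g(0)\ge0$, $g\ge1$ on $[1,\infty)$ and $g=1$ on $[n,\infty)$. Then (\ref{B}) shows that $Bg=S$ on $[n,\infty)$, where
\begin{equation}\label{S}
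S(j)=\sum_{i=0}^{n-1}a_i\big(\ell(j-i-1)-\ell(j-i)\big)-\ell(j-1),
\end{equation}
with $a_0=g(0)$ and $a_i=g(i)-1$ for $i\ge1$. The next lemma is where the log-convexity of $\ell$ is used.

\begin{lemma}\label{ratio}
Let $\ell$ be any positive, non-increasing, log-convex sequence, and let $a_0,\dots,a_{n-1}\ge0$. Then (\ref{S}) satisfies $S(j)\le S(n)^+$ for all $j\ge n$.
\end{lemma}

\begin{proof}
For $0\le i<n\le j$,
\[
\frac{\ell(j-i-1)-\ell(j-i)}{\ell(j-1)}=\Big(1-\frac{\ell(j-i)}{\ell(j-i-1)}\Big)\frac{\ell(j-i-1)}{\ell(j-1)} .
\]
Both factors are non-negative and non-increasing in $j$. So $S(j)/\ell(j-1)$ is non-increasing, and $S(j)\le S(n)\ell(j-1)/\ell(n-1)\le S(n)^+$.
\end{proof}

\subsection{Arbitrary renewal decision times}

\begin{lemma}\label{keyR}
Assume (R), and let $n\ge1$ be such that $\beta_1\le\dots\le\beta_n$. Then $\beta_{n+1}\ge\beta_n$, or $\beta_j\ge1$ for all $j\ge n$.
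\end{lemma}

\begin{proof}
Put $\beta=\beta_n$ and $g=g_n^\beta$. Then $g=1$ on $[n,\infty)$ by the definition of $\beta_n$, and $g\ge1$ on $[1,\infty)$ by Lemma \ref{basic}(b). Define
\[
s=\big(Bg(n)\big)^+,\qquad \varphi=sg-Bg,\qquad z=\beta Qg-g .
\]
Lemma \ref{ratio} gives $\varphi\ge0$ on $[n,\infty)$.

Since $Q$ and $B$ commute, $\beta Q\varphi-\varphi=sz-Bz$. The sequence $z$ vanishes on $[0,n]$, and under (R) the value $Bz(j)$ involves only $z(0),\dots,z(j+1)$. Therefore
\begin{equation}\label{key}
\beta Q\varphi=\varphi\ \text{ on }[0,n-1],\qquad \beta Q\varphi(n)=\varphi(n)-q_1z(n+1).
\end{equation}
As $\beta\lambda_{n-1}<1$, the minimum principle (\ref{mp}) on $[0,n-1]$ shows that $\varphi\ge0$ everywhere.

If $s>0$, then $\varphi(n)=0$, and (\ref{key}) gives $q_1z(n+1)=-\beta Q\varphi(n)\le0$. So $\beta Qg\le g$ on $[0,n+1]$, and Lemma \ref{basic}(c) yields $\beta_n\le\beta_{n+1}$.

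If $s=0$, then $Bg=-\varphi\le0$ everywhere, so $Qg\le g$ everywhere by (\ref{comm}). Lemma \ref{basic}(c), with parameter $1$, yields $\beta_j\ge1$ for every $j\ge n$.
\end{proof}

\subsection{Poissonian decision times and two-sided jumps}

\begin{lemma}\label{keyP}
Assume (P), and suppose that $n\ge1$ is the first index with $\beta_n\ge1$. Then $\beta_j\ge1$ for all $j\ge n$.
\end{lemma}

\begin{proof}
Put $g=g_{n-1}^1$ and $z=Qg-g$, so that $z=0$ on $[0,n-1]$. We have $g=1$ on $[n,\infty)$, and $g\ge1$ on $[1,\infty)$ by Lemma \ref{basic}(b). Hence $Bg=S$ on $[n,\infty)$, with $S$ as in (\ref{S}).

We first show that $z(n)\le0$. The sequence $\varphi=g_n^1-g$ vanishes beyond $n$ and satisfies $\varphi-Q\varphi=z$ on $[0,n]$. If $z(n)>0$, then (\ref{mp}) gives $\varphi\ge0$, and so $\varphi(n)\ge z(n)>0$. This says $g_n^1(n)>1$, contrary to $\beta_n\ge1$.

Under (P) we have $(\gamma-B)Q=\gamma\,\mathrm{Id}$, and so $(\gamma-B)z=Bg$. Let $\mathbf e$ be an independent exponential time with rate $\gamma+\delta$. Since $z$ is bounded and vanishes below $n$, (\ref{B}) and Dynkin's formula give
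\[
(\gamma+\delta)z(j)=\E\big[S(j+N(\mathbf e));\ j+\underline N(\mathbf e)\ge n\big],\qquad j\ge n .
\]
By the Wiener--Hopf factorisation, $U=N(\mathbf e)-\underline N(\mathbf e)$ is independent of $\underline N(\mathbf e)$ (Bertoin, 1996, Theorem VI.5). With $\widetilde S(j)=\E[S(j+U)]$, we obtain
\begin{equation}\label{WH}
(\gamma+\delta)z(j)=\E\big[\widetilde S(j+\underline N(\mathbf e));\ j+\underline N(\mathbf e)\ge n\big],\qquad j\ge n .
\end{equation}
At $j=n$, the right side is $\PP(\underline N(\mathbf e)=0)\widetilde S(n)$, and this probability is positive. Hence $\widetilde S(n)\le0$.

The function $\widetilde S$ has the form (\ref{S}), with $\ell$ replaced by $\E[\ell(\cdot+U)]$. This sequence is positive and non-increasing, and it is log-convex by the Cauchy--Schwarz inequality. Lemma \ref{ratio} gives $\widetilde S\le0$ on $[n,\infty)$. By (\ref{WH}), $Qg\le g$ everywhere, and Lemma \ref{basic}(c) completes the proof.
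\end{proof}

\subsection{The ordering on the lattice}

\begin{lemma}\label{latorder}
Under (R) or (P), there is an integer $n^*$ with $0\le n^*\le\E[e^{-\delta T}N(T)^+]/(1-\alpha)$ such that
\[
\widehat F_0\preceq\dots\preceq\widehat F_{n^*}\succeq\widehat F_{n^*+1}\succeq\cdots .
\]
\end{lemma}

\begin{proof}
We claim that $A=\{n\ge1:\beta_n<1\}$ is an initial segment of the positive integers, possibly empty. Under (P) this follows from Lemma \ref{keyP}. Under (R) it is clear if $(\beta_n)$ is non-decreasing. Otherwise, let $n$ be the first index with $\beta_{n+1}<\beta_n$. Then $\beta_1\le\dots\le\beta_n$, and Lemma \ref{keyR} gives $\beta_j\ge1$ for $j\ge n$. The claim follows.

If $n\in A$, then $\widehat F_n(n)\ge n$ by Lemma \ref{basic}(b). As in Lemma \ref{Fb}, $(1-\alpha)\widehat F_n(n)\le\E[e^{-\delta T}N(T)^+]$ for every $n$. So $A=\{1,\dots,n^*\}$, with $n^*$ bounded as stated. The ordering is Lemma \ref{basic}(a) with $\beta=1$.
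\end{proof}

\section{The choice of $(b_u,b_l)$}\label{S.choice}

We return to the L\'evy model and fix $b^*$ as in Proposition \ref{order}. Define
\[
H_b(x)=F_b(x)-x,\qquad \Gamma(b)=\max_{0\le y\le b}H_b(y)-H_b(b).
\]
The function $H_b$ is continuous, and it is constant on $[b,\infty)$.

\begin{lemma}\label{shape}
\begin{enumerate}
\item[(a)] If $b\le b^*$, then $H_b$ is non-decreasing.
\item[(b)] If $b\ge b^*$, then $H_b$ is non-increasing on $[b^*,\infty)$.
\item[(c)] The function $\Gamma$ is continuous and non-decreasing. It vanishes on $[0,b^*]$, and $\Gamma(b)\ge b-C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $F_0\preceq F_b$ and $H_0$ is constant. Part (b) holds because $F_b\preceq F_{b^*}$ and $H_{b^*}$ is constant on $[b^*,\infty)$.

By (a), $\Gamma=0$ on $[0,b^*]$. Lemma \ref{Fb} gives the continuity of $\Gamma$ and the bound $\Gamma(b)\ge H_b(0)-H_b(b)\ge b-C$. Finally, let $b^*\le a\le b$ and $y\le a$. Since $H_a-H_b$ is non-decreasing,
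\[
H_a(y)-H_a(a)=H_a(y)-H_a(b)\le H_b(y)-H_b(b).
\]
Thus $\Gamma(a)\le\Gamma(b)$.
\end{proof}

\begin{definition}\label{fitted}
A pair $0\le b_l\le b_u$ is \emph{$\kappa$-fitted} if $b_u\ge b^*$, $\Gamma(b_u)=\kappa$, and $b_l$ maximises $H_{b_u}$ on $[0,b_u]$.
\end{definition}

By Lemma \ref{shape}, a $\kappa$-fitted pair exists for every $\kappa\ge0$, and one can choose $b_l\le b^*$. When $\kappa>0$, the condition $b_u\ge b^*$ follows from $\Gamma(b_u)=\kappa$. The pair $(b^*,b^*)$ is $0$-fitted. Every $\kappa$-fitted pair satisfies
\begin{equation}\label{match}
F_{b_u}(b_u)=F_{b_u}(b_l)+b_u-b_l-\kappa .
\end{equation}
In particular $b_u-b_l\ge\kappa$, so each dividend covers its cost.

\section{The increments of the value function}\label{S.incr}

Two inequalities are needed for (\ref{ver2}). The first rules out a gain from waiting above the upper barrier.

\begin{lemma}\label{wait}
If $b\ge b^*$, then $KF_b\le F_b$.
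\end{lemma}

\begin{proof}
Equality holds on $[0,b]$, so let $x>b$. By Proposition \ref{order}, $f=F_b-F_x$ is non-negative and non-decreasing. It is also constant on $[x,\infty)$. Hence $0\le f\le f(x)$, and $Kf(x)\le f(x)$. Adding $KF_x(x)=F_x(x)$ gives the result.
\end{proof}

The second says that $H_b$ never falls by more than $\Gamma(b)$. Inequalities of this kind play the same role for $(s,S)$ inventory policies (Scarf, 1960; Veinott, 1966).

\begin{lemma}\label{drop}
If $b\ge b^*$, then $H_b(y)-H_b(x)\le\Gamma(b)$ for all $0\le y\le x$.
\end{lemma}

\begin{proof}
For a bounded Borel function $f$ on $\mathbb R$ that vanishes on $(-\infty,0)$, put
\[
\omega(f)=\sup\{f(y)-f(x):\ y\le x\}\ge0 .
\]
We claim that
\begin{equation}\label{omega}
\omega(Kf)\le\alpha\,\omega(f).
\end{equation}
Indeed, run the same path of $Y$ from $y$ and from $x\ge y$. If both survive until $T$, then $f(y+Y(T))-f(x+Y(T))\le\omega(f)$. If only the upper one survives, the difference of the payoffs is $f(-1)-f(x+Y(T))\le\omega(f)$. If neither survives, it is $0$. This proves (\ref{omega}).

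Let $\eta$ be the maximum of $H_b(y)-H_b(x)$ over $0\le y\le x$, attained at $(y_0,x_0)$. Suppose that $\eta>\Gamma(b)$. We have $H_b\le H_b(b)+\Gamma(b)$ everywhere, and $H_b\ge H_b(b)$ on $[b^*,\infty)$ by Lemma \ref{shape}(b). Therefore $x_0<b^*$.

Let $f=F_b-F_{x_0}=H_b-H_{x_0}$, extended by zero, and put
\[
\omega_0=\sup\{f(y)-f(x):\ y\le x\le x_0\}.
\]
By Lemma \ref{shape}(a), $H_{x_0}$ is non-decreasing. So $\omega_0\ge f(y_0)-f(x_0)\ge\eta>0$.

Next we show that $\omega(f)=\omega_0$. Let $x>x_0$ and $y\le x$. Since $H_{x_0}$ is constant on $[x_0,\infty)$, the maximality of $(y_0,x_0)$ gives
\[
f(x)-f(x_0)=H_b(x)-H_b(x_0)\ge0 .
\]
If $y\le x_0$, then $f(y)-f(x)\le f(y)-f(x_0)\le\omega_0$. If $y>x_0$, then $f(y)-f(x)=H_b(y)-H_b(x)\le\eta\le\omega_0$. Thus $\omega(f)=\omega_0$.

By (\ref{fix}), $f=Kf$ on $(-\infty,x_0]$. Hence $\omega_0\le\omega(Kf)\le\alpha\omega_0$, which is impossible because $0<\omega_0<\infty$.
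\end{proof}

\section{Optimality}\label{S.opt}

\begin{theorem}\label{main}
In the model of Section \ref{S.model}, suppose that $x\mapsto\delta+\Upsilon((-\infty,-x])$ is log-convex on $(0,\infty)$. Suppose also that either
\begin{itemize}
\item[(R)] $Y$ is spectrally negative and $T$ has an arbitrary law on $(0,\infty)$, or
\item[(P)] $T$ is exponential.
\end{itemize}
Then for every $\kappa\ge0$ there is a $\kappa$-fitted pair $(b_u,b_l)$. For every such pair, the strategy $\pi_{b_u,b_l}$ is optimal, and
\[
v_\kappa(x)=V_\kappa(x;\pi_{b_u,b_l})=V_0(x;\pi_{b_u}),\qquad x\ge0 .
\]
\end{theorem}

\begin{proof}
Existence was shown in Section \ref{S.choice}. We apply Lemma \ref{ver} with $F=F_{b_u}$ and $d(x)=(x-b_l)1_{\{x\ge b_u\}}$, and write $H=H_{b_u}$.

For $x<b_u$, (\ref{ver1}) reads $F(x)=KF(x)$, which is (\ref{fix}). For $x\ge b_u$, we have $r(d(x))=x-b_l-\kappa$, because $d(x)=0$ is possible only if $\kappa=0$. Then (\ref{fix}) and (\ref{match}) give
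\[
r(d(x))+KF(b_l)=x-b_l-\kappa+F(b_l)=x-b_u+F(b_u)=F(x).
\]

For $\xi=0$, (\ref{ver2}) is Lemma \ref{wait}. For $0<\xi\le x$, Lemmas \ref{wait} and \ref{drop} give
\[
\xi-\kappa+KF(x-\xi)\le x-\kappa+H(x-\xi)\le x+H(x)=F(x).
\]
So $\pi_{b_u,b_l}$ is optimal, with value $KF_{b_u}$. By (\ref{Vb}), this equals $V_0(\cdot\,;\pi_{b_u})$.
\end{proof}

\begin{corollary}\label{nocost}
Under the same assumptions, let $\kappa=0$. The function $b\mapsto V_0(b;\pi_b)-b$ attains its maximum, and the periodic barrier strategy at any maximiser is optimal.
\end{corollary}

\begin{proof}
The function in question is $H_b(b)$. For any $a\ge0$, the difference $F_{b^*}-F_a$ is non-negative and non-decreasing, and it eventually equals $H_{b^*}(b^*)-H_a(a)$. So $b^*$ is a maximiser, and $F_a=F_{b^*}$ for any other maximiser $a$. Now use (\ref{Vb}) and apply Theorem \ref{main} to $(b^*,b^*)$.
\end{proof}

\section{Convergence when $\kappa\downarrow0$}\label{S.conv}

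\begin{lemma}
Let $\bar b=\max\{b:\Gamma(b)=0\}$, and choose a $\kappa$-fitted pair for each $\kappa>0$. As $\kappa\downarrow0$, we have $b_u\downarrow\bar b$ and $v_\kappa\to v_0$ uniformly. Both $\bar b$ and every limit point of $b_l$ are optimal periodic barriers for $\kappa=0$.
\end{lemma}

\begin{proof}
Lemma \ref{shape}(c) gives $b_u\downarrow\bar b\ge b^*$. The pair $(\bar b,\bar b)$ is $0$-fitted, so $\pi_{\bar b}$ is optimal for $\kappa=0$. By Lemma \ref{Fb}, $v_\kappa=KF_{b_u}\to KF_{\bar b}=v_0$ uniformly.

A limit point $a$ of $b_l$ lies in $[0,\bar b]$ and maximises $H_{\bar b}$. By Lemma \ref{drop}, $H_{\bar b}$ is non-decreasing, so it is constant on $[a,\infty)$. Thus $F_{\bar b}$ satisfies (\ref{fix}) with $b=a$, and $F_a=F_{\bar b}$.
\end{proof}

\section{Illustrations}\label{S.ill}

\subsection{Computing the barriers}

The iterates of $R_bK$ converge to $F_b$ at the geometric rate $\alpha$. For $\kappa>0$, Lemma \ref{shape}(c) allows $\Gamma(b_u)=\kappa$ to be solved by bisection on $[0,C+\kappa]$. A one-dimensional maximisation then gives $b_l$. Under (R), this applies, for example, to fixed dates, to dates that are skipped at random, to clusters of dates separated by long pauses, and to waiting times with infinite mean.

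\subsection{The spectrally negative Poissonian case}

Let (R) and (P) both hold. Let $W_\delta$ be the $\delta$-scale function of $Y$, let $\phi>0$ solve $\log\E[e^{\phi Y(1)}]=\gamma+\delta$, and put $Z_{\gamma,\delta}(x)=\gamma\int_0^\infty e^{-\phi u}W_\delta(x+u)\,du$. Noba, P\'erez, Yamazaki and Yano (2018) showed that $V_0(x;\pi_b)=\gamma W_\delta(x)/(\phi Z_{\gamma,\delta}'(b))$ for $x\le b$. Hence
\[
\Gamma(b)=\max_{0\le y\le b}\Big\{b-y-\frac{\gamma\,(W_\delta(b)-W_\delta(y))}{\phi\,Z_{\gamma,\delta}'(b)}\Big\}.
\]
Equation (\ref{match}) is then the smoothness condition of Avanzi, Lau and Wong (2021). For a completely monotone density, their bounds on the derivative of the value function show that their lower barrier maximises $H_{b_u}$. So their pair is $\kappa$-fitted, and their optimality theorem is a special case of Theorem \ref{main}.

The same formula now covers, for instance, Cram\'er--Lundberg claims whose hazard rate is a non-constant, decreasing step function. Such claims have a log-convex tail but a discontinuous density.

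\subsection{Bounded claims and non-uniqueness}

Fix $L>0$. Take a Cram\'er--Lundberg process with premium rate $\rho=\delta e^L$ and $k(x)=\delta e^{(L-x)^+}$. The claims are bounded by $L$, so their tail is not log-convex. Still, Assumption \ref{ass} holds, and Theorem \ref{main} applies for every $T$ and $\kappa$.

Let $f(x)=(x+1)1_{\{x\ge0\}}$. The discounted generator of $Y$ maps $f$ to
\[
\rho-k(x)-\int_0^xk(y)\,dy=-\delta(x-L)^+,\qquad x\ge0 .
\]
Suppose that $T\le t_0$ for a constant $t_0<L/\rho$. Dynkin's formula gives $Kf\le f$, with equality on $[0,L-\rho t_0]$. By Lemma \ref{ver}, every periodic barrier in that interval is optimal for $\kappa=0$. Optimal barriers therefore need not be unique under the hypotheses of Theorem \ref{main}.

\section{Conclusion}\label{S.concl}

For a spectrally negative surplus with $k$ log-convex, the law of the renewal decision times affects the optimal barriers but not the form of the optimal strategy. A periodic $(b_u,b_l)$ strategy is optimal for every such law and every fixed cost. At Poissonian times, upward jumps can be added, provided that the large ones are integrable. The proof does not cover upward jumps combined with non-exponential waiting times, or decision times that do not form a renewal process.

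\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Albrecher, H., B\"auerle, N., Thonhauser, S., 2011. Optimal dividend-payout in random discrete time. Statistics \& Risk Modeling 28.
\item Avanzi, B., Lau, H., Wong, B., 2020. Optimal periodic dividend strategies for spectrally positive L\'evy risk processes with fixed transaction costs. Insurance: Mathematics and Economics 93. arXiv:2003.13275.
\item Avanzi, B., Lau, H., Wong, B., 2021. Optimal periodic dividend strategies for spectrally negative L\'evy processes with fixed transaction costs. Scandinavian Actuarial Journal. arXiv:2004.01838.
\item Avanzi, B., Tu, V., Wong, B., 2018. Optimal dividends under Erlang(2) inter-dividend decision times. Insurance: Mathematics and Economics 79.
\item Azcue, P., Muler, N., 2005. Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. Mathematical Finance 15.
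\item Bertoin, J., 1996. L\'evy Processes. Cambridge University Press.
\item de Finetti, B., 1957. Su un'impostazione alternativa della teoria collettiva del rischio. Transactions of the XVth International Congress of Actuaries 2.
\item Kallenberg, O., 2002. Foundations of Modern Probability, 2nd edition. Springer.
\item Kelbert, M., Mingachev, A.N., Moreno-Franco, H.A., 2026. An optimal periodic dividend and risk control problem for an insurance company with fixed transaction costs. arXiv:2612.09710.
\item Keppo, J., Reppen, A.M., Soner, H.M., 2021. Discrete dividend payments in continuous time. Mathematics of Operations Research 46.
\item Kyprianou, A.E., Rivero, V., Song, R., 2010. Convexity and smoothness of scale functions and de Finetti's control problem. Journal of Theoretical Probability 23.
\item Loeffen, R.L., 2008. On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes. Annals of Applied Probability 18.
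\item Loeffen, R.L., 2009. An optimal dividends problem with transaction costs for spectrally negative L\'evy processes. Insurance: Mathematics and Economics 45.
\item Loeffen, R.L., Renaud, J.-F., 2010. De Finetti's optimal dividends problem with an affine penalty function at ruin. Insurance: Mathematics and Economics 46.
\item Moreno-Franco, H.A., P\'erez, J.-L., 2024. On the bailout dividend problem with periodic dividend payments and fixed transaction costs. arXiv:2403.16077.
\item Noba, K., 2026. Stochastic control with dividend payments and capital injections for Markov additive processes. arXiv:2604.00190.
\item Noba, K., P\'erez, J.-L., Yamazaki, K., Yano, K., 2018. On optimal periodic dividend strategies for L\'evy risk processes. Insurance: Mathematics and Economics 80.
\item Sato, K., 1999. L\'evy Processes and Infinitely Divisible Distributions. Cambridge University Press.
\item Scarf, H., 1960. The optimality of $(S,s)$ policies in the dynamic inventory problem. In: Mathematical Methods in the Social Sciences. Stanford University Press.
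\item Veinott, A.F., 1966. On the optimality of $(s,S)$ inventory policies: new conditions and a new proof. SIAM Journal on Applied Mathematics 14.
\item Yin, C., Yuen, K.C., Shen, Y., 2015. Convexity of ruin probability and optimal dividend strategies for a general L\'evy process. The Scientific World Journal. arXiv:1101.0449.
\end{list}

\appendix
\section{Proof of Proposition \ref{order}}

\emph{Step 1: the approximating processes.} Let $h\in\{1/2,1/3,\dots\}$, and let $[s]_h=\operatorname{sgn}(s)\,h\lfloor|s|/h\rfloor$ denote rounding towards zero. Put
\[
c_h=c-\int_{|s|<1}[s]_h\,\Upsilon(ds),\qquad u_h^\pm=\frac{\sigma^2}{2h^2}+\frac{1+\max(\pm c_h,0)}{h}.
\]
Let $Y_h$ be the compound Poisson process whose L\'evy measure is the image of $\Upsilon|_{\{|s|\ge h\}}$ under $[\cdot]_h$, plus masses $u_h^\pm$ at $\pm h$.

For $N=Y_h/h$ we have $q_{\pm1}>0$, $\mu<\infty$ and
\[
\ell(j)=k((j+1)h)+u_h^-1_{\{j=0\}} .
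\]
This sequence is log-convex, since raising $\ell(0)$ only lowers the first ratio $\ell(1)/\ell(0)$. Under (R), the only upward jumps of $N$ have size $1$. So Lemma \ref{latorder} applies, and we write $n_h^*$ for the integer it provides.

Since $h(u_h^+-u_h^-)=c_h$,
\[
\log\E[e^{i\theta Y_h(1)}]=ic\theta+\sum_\pm u_h^\pm\big(e^{\pm i\theta h}-1\mp i\theta h\big)+\int\big(e^{i\theta[s]_h}-1-i\theta[s]_h1_{\{|s|<1\}}\big)\Upsilon(ds).
\]
As $h|[s]_h|\le s^2$, dominated convergence gives $hc_h\to0$, and so $h^2u_h^\pm\to\sigma^2/2$. The integral also converges by domination. Hence $Y_h(1)\to Y(1)$ in law.

By a theorem of Skorokhod (Kallenberg, 2002, Theorem 15.17), this implies that the processes can be realised so that $\sup_{s\le t}|Y_h(s)-Y(s)|\to0$ in probability for every $t$. Take $T$ independent of them all, and let $I_h$ be the running infimum of $Y_h$. Along a subsequence,
\[
(Y_h(T),I_h(T))\to(Y(T),I(T))\quad\text{almost surely}.
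\]

The bound (\ref{LI}) holds for $Y_h$, with processes $M_h$ and $J_h$. Here $\E[M_h(t)^2]/t$ is bounded uniformly in $h$, and $J_h$ has the law of $J$ with its jumps rounded down. So the variables $e^{-\delta T}Y_h(T)^+$ are uniformly integrable. Let $m'<\infty$ be the supremum of their means. Lemma \ref{latorder} gives $hn_h^*\le m'/(1-\alpha)$. Passing to a further subsequence, we may assume that $hn_h^*\to b^*\in[0,\infty)$.

\medskip
\emph{Step 2: convergence of the operators.} For functions $f_h$ on $\{0,h,2h,\dots\}$ and $f$ on $[0,\infty)$, write $f_h\rightsquigarrow f$ if both of the following hold:
\begin{itemize}
\item $0\le f_h(x)\le A+x$, for a constant $A$ independent of $h$;
\item $f_h(x_h)\to f(x)$ whenever lattice points $x_h$ converge to some $x>0$.
\end{itemize}
Let $K_h$ be the one-period operator of $Y_h$. We claim that $f_h\rightsquigarrow f$ implies $K_hf_h\rightsquigarrow Kf$.

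First, $0\le K_hf_h(x)\le A+m'+x$. Next let $x_h\to x>0$. By Lemma \ref{noatom}, $x+I(T)\ne0$ almost surely. Where $x+I(T)>0$, also $x+Y(T)>0$. Therefore
\[
f_h(x_h+Y_h(T))1_{\{x_h+I_h(T)\ge0\}}\to f(x+Y(T))1_{\{x+I(T)\ge0\}}\quad\text{almost surely},
\]
and uniform integrability proves the claim.

If lattice points $b_h$ converge to $b>0$, it is immediate that $f_h\rightsquigarrow f$ also implies $R_{b_h}f_h\rightsquigarrow R_bf$.

\medskip
\emph{Step 3: convergence of the barrier values.} Define $F^h_{nh}(jh)=h\widehat F_n(j)$, with $\widehat F_n$ built from $Y_h/h$. This function is a fixed point of $R_{nh}K_h$. Let $\iota(x)=x$ and $b_h\to b>0$. By Step 2,
\[
(R_{b_h}K_h)^j\iota\rightsquigarrow(R_bK)^j\iota\qquad\text{for every }j .
\]
The contraction property and the bound on the value at the barrier give
\[
\|(R_bK)^j\iota-F_b\|\le\alpha^j(C+b),\qquad
\|(R_{b_h}K_h)^j\iota-F^h_{b_h}\|\le\alpha^j\Big(\frac{m'}{1-\alpha}+b_h\Big).
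\]
Letting first $h\to0$ and then $j\to\infty$ shows that $F^h_{b_h}\rightsquigarrow F_b$.

\medskip
\emph{Step 4: the ordering.} Let $0<a<b<b^*$, and choose lattice points $a_h\to a$ and $b_h\to b$. For small $h$ we have $a_h<b_h<hn_h^*$, so $F^h_{a_h}\preceq F^h_{b_h}$ by Lemma \ref{latorder}. By Step 3, $F_b-F_a$ is non-negative and non-decreasing on $(0,\infty)$, and hence on $[0,\infty)$ by continuity. In the same way, $F_b\preceq F_a$ when $b^*<a<b$.

The cases in which $a$ or $b$ equals $0$ or $b^*$ follow from the continuity of $b\mapsto F_b$ in Lemma \ref{Fb}. \qed

\end{document}
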